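# The Exact Minimax Weak Regret of Duelling Bandits in Adversarial Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In the duelling bandits problem with weak regret, the learner compares two of $K$ actions in each of $T$ rounds and is charged only for the better one. Hilgendorf (2018) bounded this regret by $O(\sqrt{KT\log K})$ in adversarial environments. We determine how far the utility-based bound can be improved. As $K\to\infty$, the minimax weak regret is

$$(1+o(1))\sqrt{KT/2},$$

uniformly over $T\ge K\exp((\log K)^{3/4})$. This is a quarter of the best bound we can derive from later work. Reaching it requires the learner to use both actions for exploration, and to give one back to exploitation only when earlier gains pay for the lost information. We also show that the strong regret has a strictly larger constant, and we locate the minimax weak Borda regret within a factor of four.

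## Notation

| Symbol | Definition |
|---|---|
| $K$, $T$ | Number of actions, time horizon |
| $x_t(i)$ | Utility of action $i$ in round $t$ |
| $A_t,B_t,Y_t$ | Actions played and outcome observed |
| $V$, $L$ | $\sqrt{KT/2}$, $\log K$ |
| $\mathcal R_W^U,\mathcal R_S^U$ | Minimax utility-based weak and strong regret |
| $\mathcal R_W^N$ | Minimax weak Borda regret |
| $x_+$ | $\max\{x,0\}$ |

# 1 Introduction

Duelling bandits model online learning from pairwise preferences. Yue et al. (2012) distinguished the *strong regret*, which charges for both actions of a duel, from the *weak regret*, which charges for the better one. Hilgendorf (2018) took the weak regret to adversarial environments. His algorithm `Exp3+UnifK-1` reduces the problem to a classical bandit problem, with parameters tuned to improve the leading constant.

Better bandit algorithms remove the logarithm from his bounds, and the order $\sqrt{KT}$ is unsurprising. That order also holds for the utility-based strong regret, however. It therefore does not tell us what the second action is worth, or whether the weak regret is any easier in the worst case. These are questions about the constant, which to our knowledge was unknown.

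| Setting | Hilgendorf (2018) | From later work | This work |
|---|---|---|---|
| Utility-based, weak | $\le\sqrt{3(K-1)T\log K}$ | $\le\sqrt{8KT}+96K$ | $=(1+o(1))\sqrt{KT/2}$ |
| Borda, weak | $\le\sqrt{KT\log K}$ | $\le\sqrt{2KT}+48K$ | $\ge(1-o(1))\sqrt{KT/8}$ |
| Utility-based, strong | | $O(\sqrt{KT})$ | $\ge(1+c)\sqrt{KT/2}$, $c>0$ |

*Table 1: Bounds on the minimax regret.*

Our lower bound hides one good action whose advantage grows over time. Its proof is short, and most of this work shows that no environment is harder.

The usual approach to weak regret exploits with one action and explores with the other. But a duel carries information about both participants, and feedback about only one would force regret $\sqrt{KT}$. An optimal learner must therefore explore with both actions, and its exploration is then no longer free. We show that this conflict costs nothing to first order under weak regret, whereas it does under strong regret.

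Chapter 2 reviews prior work and Chapter 3 defines the problem. Chapter 4 presents our algorithm, Chapter 5 proves the results, and Chapter 6 discusses their limits. The technical lemmas are proved in the appendices.

# 2 Prior Work

## 2.1 Multi-Armed Bandit Problem

**Mirror descent.** Zimmert and Lattimore (2019) give an algorithm with expected regret at most $\sqrt{2KT}+48K$ for any fixed sequence of losses in $[0,1]^K$. Substituting it for `Exp3` in Hilgendorf's reduction gives the two explicit bounds in the third column of Table 1.

**Decoupled exploration.** Avner et al. (2012) and Rouyer and Seldin (2020) let the learner play one action and observe another. We use this idea in a vanishing fraction of the rounds.

## 2.2 Duelling Bandits Problem

**`Exp3+UnifK-1`.** Hilgendorf (2018) draws the first action from `Exp3` and the second uniformly. His utility-based proof replaces a second moment by a squared mean. With the second moment restored, it gives $2\sqrt{KT\log K}$. Nothing below relies on either constant.

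**`Sparring`, `REX3`, `Versatile-DB`.** The linear utility model is due to Ailon et al. (2014). Gajane et al. (2015) and Saha and Gaillard (2022) bound adversarial strong regret by $O(\sqrt{KT\log K})$ and $O(\sqrt{KT})$, respectively. Strong Borda regret has order $K^{1/3}T^{2/3}$ up to logarithms (Saha et al., 2021).

**Winner Stays.** Chen and Frazier (2017) obtain bounded weak regret in stochastic environments from win–loss counters. Saad et al. (2024) and Wang and Ding (2026) improve the gap-dependent guarantees, and the former prove lower bounds up to constant factors.

## 2.3 Search and Population Processes

Our hard environment is a version of the search problem of Posner and Rumsey (1966). Our counters evolve like the populations of Moran (1958), and their mean behaviour is that of Fixed Share (Herbster and Warmuth, 1998). Their analysis adapts the generating-function solution of birth-and-death processes (Kendall, 1948). We also borrow the shifted entropy (Buchbinder et al., 2014) and the idea of risking only past gains (Kapralov and Panigrahy, 2011).

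# 3 Definitions

We use Hilgendorf's framework. The learner knows $K$ and $T$.

## 3.1 Utility-Based Setting

The environment fixes $x_1,\dots,x_T\in[0,1]^K$ in advance. In round $t$ the learner picks $A_t,B_t$ and observes an independently sampled outcome $Y_t\in\{-1,1\}$ with mean $x_t(A_t)-x_t(B_t)$. If $A_t=B_t$, we replace the uninformative outcome by a fair coin. The weak regret is

$$\max_a\sum_t x_t(a)-\sum_t\max\{x_t(A_t),x_t(B_t)\}.$$

The strong regret uses the average of the two utilities instead. Minimising the worst-case expectation over learners defines $\mathcal R_W^U$ and $\mathcal R_S^U$.

## 3.2 Borda Setting

The environment fixes skew-symmetric matrices $M^t$ with off-diagonal entries $\pm1$, and $Y_t=M^t_{A_tB_t}$. The Borda loss is $\ell_t^i=\frac12+\frac1{2K}\sum_jM^t_{ji}$. The weak regret is $\sum_t\min\{\ell_t^{A_t},\ell_t^{B_t}\}-\min_a\sum_t\ell_t^a$, with minimax value $\mathcal R_W^N$.

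# 4 Algorithms

Our algorithm `Pool+Champion` works in epochs. In each epoch, a *pool* of counters searches for actions whose utility exceeds a common *threshold*, and reports them to a shortlist $S$. A *champion* competes with the best action in $S$.

In **mode 2**, both actions of a duel are under test, and the learner earns the threshold minus a cost $h$. In **mode 1**, the first action is the champion, and the lost information raises the threshold by at most $h$. A *reserve* records the champion's surplus and decides between the modes.

## 4.1 Parameters

Throughout, $K$ is large and $T\ge K\exp(L^{3/4})$. Set

$$\varepsilon=L^{-4},\quad \chi=\exp(-L^{2/3}),\quad Q=\lceil L^{14}\rceil,\quad D=V/L^3,\quad W^*=V/L^{5/2}.$$

There are $Q$ epochs of $n=T/Q$ rounds. Divisibility can be arranged by appending rounds with equal utilities. In epoch $q$, whose rounds we number $1,\dots,n$, put

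$$V_q=\sqrt{K\big((1+\varepsilon)T-qn\big)/2},\qquad H=\frac K{4V_q},\qquad h=h_q=nH.$$

In mode $j\in\{1,2\}$, put

$$\eta=\frac{j\sqrt L}h,\quad \nu=\frac{2\sqrt L}n,\quad N=\frac{(1-\varepsilon)h}{\sqrt L},\quad K'=K+\lceil\varepsilon K\rceil,\quad \delta=\frac{2\nu N}{\eta K'}.$$

The notation $O^*(\cdot)$ hides a factor $\exp(O(\sqrt L))$. A quantity is *negligible* if it is $O(\chi^c)$ for an absolute $c>0$. It then remains negligible after multiplication by $O^*(1)$. Direct substitution gives

$$
\begin{gathered}
\frac V{4Q}\le h\le\frac{L^2V}Q,\qquad V_Q=\frac V{L^2},\qquad H\le\chi^{10},\qquad \delta\eta=\frac{1-O(\varepsilon)}{V_q},\\
\delta\le1,\qquad HN\le K,\qquad \frac1\delta+\frac K{HN}+Kn\eta^2=O^*(1).
\end{gathered}\tag{4.1}
$$

Since $V_{q-1}^2-V_q^2=Kn/2$, we have $(1-o(1))h_q\le V_{q-1}-V_q\le h_q$. Hence

$$\sum_qh_q=(1+o(1))V,\qquad \sum_{r>q}h_r\ge V_q-V_Q.\tag{4.2}$$

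## 4.2 Trackers

Each round independently receives a label. The labels $1,\dots,7$ have probability $\varepsilon$ each and mark *side rounds*. The remaining rounds are *main rounds*.

An *expert* is a sequence of distributions over actions, each determined before its round's label is drawn. The *lead* of one expert over another on an interval is their difference in mean utility, summed over the main rounds of that interval.

A *tracker* owns one label and mixes $k$ experts with weights $\pi_t$, initially uniform. In a round with its label, it picks an expert $I$ uniformly, draws $B_t$ from that expert, draws $A_t$ from tracker 1, and sets

$$\hat g_t(i)=-(1-7\varepsilon)\frac k\varepsilon\,Y_t\,\mathbb 1(i=I).$$

In other rounds $\hat g_t=0$. The weights follow mirror ascent on the simplex with regulariser $\sum_i(\pi_i+\frac1k)\log(\pi_i+\frac1k)$ and step size $\sqrt{\varepsilon/(kn')}$, where $n'$ is the tracker's running time. Sums of $\hat g_t(i)-\hat g_t(i')$ serve as estimates of leads.

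Tracker 1 runs for all $T$ rounds. The others restart in every epoch, with fresh samples.

| Tracker | Experts | Role |
|---|---|---|
| 1 | All actions | First action in side rounds |
| 2 | All actions | Input to tracker 3 |
| 3 | Tracker 2 and $\lceil\sqrt K\rceil$ i.i.d. uniform actions | *Reference* $\rho_t$ |
| 4 | $\rho$ and an independent sample of the same size | Threshold estimate |
| 5 | $\rho$ and the actions in $S$ | Input to tracker 6 |
| 6 | $\rho$ and tracker 5 | Champion |
| 7 | $\rho$ and $\alpha_t$, the law of $A_t$ if round $t$ is main | *Monitor* |

The champion $c_t$ equals tracker 6 until its estimated lead $\hat C_t$ over $\rho$ reaches $2D$. From then on, $c_t=\rho_t$ and $\hat C_t$ is frozen. Define

$$y_t(i)=\mathbb 1(t\text{ main})\big(x_t(i)-\langle\rho_t,x_t\rangle\big),$$

$$X_t(i)=\sum_{s\le t}y_s(i),\qquad C_t=\sum_{s\le t}\langle c_s,y_s\rangle,\qquad \Gamma_t=\sum_{s\le t}\langle\alpha_s,y_s\rangle.$$

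These are the leads of action $i$, the champion and the learner over the reference.

## 4.3 Threshold

The pool has $K'$ *types*: the $K$ actions and $\lceil\varepsilon K\rceil$ dummies. A dummy is played by drawing from $\rho_t$, so it has $y_t=0$. Let

$$\underline X_t(i)=\min_{0\le s\le t}X_s(i),\qquad \varphi_i(s,t)=e^{\eta(\underline X_t(i)-\underline X_s(i))}\quad(s\le t),$$

and let $\varphi$ be the average of $\varphi_i$ over all types. The threshold of mode $j$ is defined by

$$m_t=\varphi(0,t)+\nu\sum_{s=0}^{t-1}\varphi(s,t)m_s,\qquad \Theta_t^{(j)}=\eta^{-1}\log m_t.\tag{4.3}$$

The learner computes an estimate $\hat\Theta^{(j)}_t$ in the same way. It replaces the average over actions by the average over tracker 4's sample, and $X_t(i)$ by that tracker's estimate.

## 4.4 Pool

Each type has an integer counter. The initial counters are independent and negative binomial, with

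$$\mathbb E(1-u)^{Z_0(i)}=\Big(1+\frac{\eta u}{2\nu}\Big)^{-\delta}.$$

A type is *retired* once its counter is at least $1/(\chi H)$, initially or at the end of a round. Until then it is *live*. Let $N_t$ be the sum of $Z_t(i)+\delta/2$ over live types. Let $p_t$ be the distribution on live types proportional to $Z_{t-1}(i)+\delta/2$.

To *test* a type with counter $z$ means to increase the counter by one if it wins the duel, and to decrease it by one with probability $z/(z+\delta)$ if it loses. Every round has two steps.

1. **Duel.**
   - In mode 1, draw $A_t\sim c_t$. Let $B_t$ be the live type $i$ with probability $\eta(Z_{t-1}(i)+\delta)$, and test it.
   - In mode 2, draw $A_t\sim p_t$. With probability $\eta N_{t-1}/2$, draw $B_t\sim p_t$ independently and test both. Alternatively, with probability $\eta\delta/2$ for each live $i$, set $B_t=i$ and test only $B_t$.

   With the remaining probability, $B_t$ is arbitrary and nothing is tested. In a side round this step is simulated, with a fair coin as the outcome.

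2. **Adjustment.** Independently, each live counter with current value $z$ increases by one with probability $\eta(z+\delta)(\kappa_t)_+$, or decreases by one with probability $\eta z(-\kappa_t)_+$.
   - In mode 2, $\kappa_t=-H$.
   - In mode 1, $\kappa_t$ is $(\Psi_{t-1}-\Psi_{t-1-d})/d$ clipped to $[-3,3]$. Here $d=\lceil\chi h\rceil$ and $\Psi_t=\hat C_t-\hat\Theta_t^{(1)}$, with $\Psi_t=0$ for $t\le0$.

The pool *halts* if $|N_t/N-1|>\chi^{1/4}$, if more than $\chi K$ types have retired, or if the monitor's estimate of $\Gamma_t$ falls below $-Lh$. The learner then plays $\rho_t$ in the epoch's remaining main rounds and reports nothing. By (4.1), all probabilities above are valid until the pool halts.

A pool that does not halt *reports* the retired actions and those with $Z_n(i)\ge L^{37}/H$. There are at most $\chi K+2HN/L^{37}$ of these, so $|S|=O(K/L^{22})$ at all times.

## 4.5 `Pool+Champion` (Main Contribution)

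Let $f(w)=\min\{1,w_+/W^*\}$. Start with $S=\emptyset$ and reserve $W_0=0$. For $q=1,\dots,Q$:

1. Draw $I_q\sim\text{Bernoulli}(f(W_{q-1}))$. Use mode 1 if $I_q=1$ and mode 2 otherwise.
2. Run the trackers and a new pool for $n$ rounds. Add the reported actions to $S$.
3. Let $b_q$ be $\hat C_n-\hat\Theta_n^{(2)}$ clipped to $[-2h,4D]$, and set $W_q=(W_{q-1}+b_q)_+$.

The value $b_q$ comes from trackers 1–6 and does not depend on $I_q$.

# 5 Theoretical Results

## 5.1 Lower Bound in the Utility-Based Setting

**Theorem 5.1.** *If $K\to\infty$ and $T/K\to\infty$, then $\mathcal R_W^U\ge(1-o(1))\sqrt{KT/2}$.*

*Proof.* Put $k=\lceil\sqrt K\rceil$, $z=(K-k)/2$ and $u_t=T-t+1$. Define $\Delta_t>0$ by

$$\Delta_t^2=1-(1-1/u_t)^z,\qquad\text{so that}\qquad \frac z{z+u_t}\le\Delta_t^2\le\frac z{u_t}.$$

The *needle environment* draws $a^*$ uniformly and sets $x_t(i)=\Delta_t\mathbb 1(i=a^*)$.

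**Lemma 5.1.** *Any set $S_t$ of at most $k$ actions that the learner chooses before seeing $Y_t$ satisfies*

$$\Pr[a^*\notin S_t]\ge\Big(1-\frac kK\Big)\Big(\frac kK\Big)^{k/(K-k)}\sqrt{\frac{u_t}T}.$$

To prove this, enlarge $S_t$ to size $k$. Let $\mathbb E_0$ refer to fair-coin outcomes, and let $\Lambda(i)$ be the likelihood ratio of the first $t-1$ rounds under $a^*=i$. A duel between distinct actions multiplies one ratio by $1+\Delta_s$ and another by $1-\Delta_s$. A self-duel changes none. Therefore

$$\mathbb E_0\sum_i\log\Lambda(i)\ge\sum_{s<t}\log(1-\Delta_s^2)=z\log\frac{u_t}T.$$

As $\mathbb E_0\sum_i\Lambda(i)=K$, Jensen's inequality gives $\mathbb E_0\sum_{i\in S_t}\log\Lambda(i)\le k\log(K/k)$. A second application gives

$$\Pr[a^*\notin S_t]=\frac1K\mathbb E_0\sum_{i\notin S_t}\Lambda(i)\ge\frac{K-k}K\exp\left(\frac{z\log(u_t/T)-k\log(K/k)}{K-k}\right),$$

which is the lemma. It follows that

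$$\sum_t\Delta_t\Pr[a^*\notin S_t]\ge(1-o(1))\sqrt{\frac zT}\sum_{u=1}^T\sqrt{\frac u{u+z}}=(1-o(1))V.\tag{5.1}$$

For $S_t=\{A_t,B_t\}$, the left-hand side is the expected weak regret. ∎

If $Y_t$ had mean $-x_t(B_t)$ instead, each round would lower $\mathbb E_0\sum_i\log\Lambda(i)$ by half as much. The proof would then apply with $z=K-k$ and give $(1-o(1))\sqrt{KT}$. This is why the algorithm needs mode 2.

## 5.2 Upper Bound in the Utility-Based Setting

**Theorem 5.2.** *As $K\to\infty$, `Pool+Champion` has expected weak regret at most $(1+o(1))\sqrt{KT/2}$, uniformly over $T\ge K\exp(L^{3/4})$ and all utility sequences. In this range, therefore,*

$$\mathcal R_W^U=(1+o(1))\sqrt{KT/2}.$$

*Proof.* We use four lemmas. The first is proved in Appendix A.

**Lemma 5.2.** *Consider a tracker with $k\le K+1$ experts and running time $n'\ge k/\varepsilon$. For $u\ge0$, with probability at least $1-e^{-u}$, the following are at most $O((L+u)\sqrt{kn'/\varepsilon})$ on all intervals simultaneously: the lead of any expert over the tracker, and the absolute error of any estimated lead between its experts or itself.*

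The second lemma bounds the price of giving one action to the champion.

**Lemma 5.3.** *We have $\Theta_n^{(1)}\le\Theta_n^{(2)}+h$. Moreover, $\Theta^{(j)}$ has increments in $[-1,2H]$ and total variation $O(h)$, and*

$$-O(h\log L/\sqrt L)\le\Theta_t^{(j)}\le2h/j.$$

To see this, follow a random type $i_t$ that starts uniform and is redrawn uniformly before each round with probability $\nu/(1+\nu)$. Put

$$U_t=\sum_{s\le t}\big(\underline X_s(i_s)-\underline X_{s-1}(i_s)\big).$$

Decomposing by the last redraw shows that $(1+\nu)^t\,\mathbb E e^{\eta U_t}$ solves (4.3), where the expectation is over the random type only. Thus

$$\Theta_t^{(j)}=\frac{t\log(1+\nu)}\eta+\frac1\eta\log\mathbb E e^{\eta U_t}.$$

The law of $U$ is the same in both modes, and $\eta$ is twice as large in mode 2. By Jensen's inequality, the second term is no larger in mode 1 than in mode 2. The first terms differ by at most $h$. The other claims follow because $U$ has increments in $[-1,0]$ and the dummies ensure $m_t\ge\varepsilon/2$.

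Call a type *calm* if $X_t(i)-\underline X_t(i)\le\chi^2h$ throughout the epoch. Call an epoch *regular* if it has the following properties.

- **(R1)** $\max_iX_n(i)\le D$ over all actions. Moreover, either **(a)** all but $\chi^2K$ actions are calm, or **(b)** $X_n(i)\le-5D$ for all actions.
- **(R2)** The estimates $\hat C_t$, $\hat\Theta^{(1)}_t$ and $\hat\Theta^{(2)}_t$ have error at most $\chi^3h$ for all $t$.
- **(R3)** $C_t\le3D$ and $C_t-C_s\ge-\chi^3h$ for all $s\le t$. Also, $C_n\ge X_n(i)-h/\sqrt L$ for every $i$ in $S$ at the start of the epoch.

**Lemma 5.4.** *Each epoch is regular except with negligible probability.*

Let $\mathcal G$ be generated by the labels and trackers 1–4 over the whole horizon. These use no outcome of a main round, and they determine $X$ and $\Theta$ in every epoch. Let $\mathcal H_q$ be generated by $\mathcal G$, everything before epoch $q$, the coin $I_q$, and trackers 5–6 in epoch $q$.

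The *unmonitored pool* ignores the monitor. It agrees with the real pool until the monitor intervenes, and then continues on fictitious duels with the same law.

**Lemma 5.5.** *Condition on $\mathcal H_q$ in a regular epoch satisfying (a). The unmonitored pool has the following properties.*

1. *Except with negligible probability it does not halt, and for all $t$ we have $\Gamma_t=C_t$ in mode 1 and $|\Gamma_t-\Theta_t^{(2)}+Ht|\le\chi^{1/4}h$ in mode 2.*
2. *Up to a negligible term, the probability that it fails to report a given action $a$ is at most*
$$\exp\Big(-\delta\eta\big[X_n(a)-\Theta_n^{(j)}-O(h\log L/\sqrt L)\big]\Big).$$

These two lemmas are proved in Appendices B and C. Now fix an action $a$. It suffices to bound $\mathbb E\sum_t(x_t(a)-x_t(A_t))$.

**Side rounds.** Here $A_t$ is drawn from tracker 1. By Lemma 5.2, the expected lead of $a$ over that tracker is at most $O(L^3V)$. Labels are independent of the past, so the side rounds contribute $7\varepsilon/(1-7\varepsilon)$ times this lead, which is at most $o(V)$.

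**One epoch.** The main rounds of epoch $q$ contribute the expectation of $r_q=X_n(a)-\Gamma_n$. Let $\Omega$ be the event that every epoch is regular, that the monitor's error never exceeds $h$, and that the conclusion of Lemma 5.5(1) holds in every epoch satisfying (a). In those epochs $\Gamma_t\ge-2h$, so the monitor does not intervene.

The complement of $\Omega$ has negligible probability. Lemma 5.2 for trackers 2, 3 and 7, together with the halting rule, bounds the $L^2$ norm of $(r_q)_+$ by $O(D)$. By Cauchy–Schwarz, $\Omega^c$ contributes at most $o(V)$ in total. The same holds for any per-epoch quantity of size $O(D)$.

Put $\omega=L^{-1/3}$ and define the $\mathcal G$-measurable variable

$$\xi_q=\min\{X_n(a)_+,D\}-\Theta_n^{(2)}-\omega h_q.$$

By Lemma 5.3, $|\xi_q|\le D$. On $\Omega$,

$$r_q\le\xi_q+h_q-I_q(b_q+h_q)+2\omega h_q.\tag{5.2}$$

In case (a), this follows from Lemma 5.5(1) and (R2), as $b_q$ is not clipped. In case (b), it follows from $r_q\le-5D+2Lh$ and $b_q\le4D$. By (R2) and (R3), we also have on $\Omega$

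$$b_q\ge\xi_q\quad\text{if $a\in S$ at the start of epoch $q$}.\tag{5.3}$$

In a regular epoch, the unmonitored pool reports $a$ with conditional probability at least

$$(1-\omega)(\xi_q-I_qh_q)_+/V_q.\tag{5.4}$$

Indeed, if $X_n(a)\le0$ then $\xi_q\le0$ and there is nothing to prove. Otherwise (a) holds, and we combine Lemmas 5.3 and 5.5(2) with (4.1). The exponential can be linearised because $D/V_q\le1/L$, and the term $\omega h_q$ absorbs the additive errors.

**Lasting gains.** We count a report only if it occurs during a gain that $a$ never gives back. For $0\le q\le Q$ let

$$\lambda_q=\min_{q\le r\le Q}\sum_{k\le r}\xi_k,$$

and put $\zeta_q=\lambda_q-\lambda_{q-1}$. Then $0\le\zeta_q\le(\xi_q)_+$ and $\sum_q\zeta_q\ge\sum_q\xi_q$. If $\zeta_q>0$, then $\lambda_{q-1}=\sum_{k<q}\xi_k$, so

$$\sum_{k=q}^r\xi_k\ge\sum_{k=q}^r\zeta_k\qquad(r\ge q).\tag{5.5}$$

Using auxiliary coins, choose in each epoch an event whose probability given $\mathcal H_q$ is exactly $(1-\omega)(\zeta_q-I_qh_q)_+/V_q$. By (5.4), we can make it imply a report of $a$ by the unmonitored pool whenever the epoch is regular. We include these events in the later $\mathcal H_q$.

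Let $\tau$ be the first epoch whose event occurs, with $\tau=\infty$ if there is none. Then

$$\mathbb E[V_\tau;\tau\le Q]=(1-\omega)\,\mathbb E\sum_{q\le\tau}(\zeta_q-I_qh_q)_+.\tag{5.6}$$

The left-hand side is at most $2V$, so dropping the factor $1-\omega$ costs $o(V)$. On $\Omega$, (5.3) and (5.5) give

$$W_q\ge\sum_{k=\tau+1}^q\xi_k\ge\sum_{k=\tau}^q\zeta_k-D\qquad(q\ge\tau).\tag{5.7}$$

**The reserve is earned.** Let $F(w)=\int_0^wf$. Convexity gives

$$F(W_q)-F(W_{q-1})\le f(W_{q-1})b_q+4D\,|f(W_q)-f(W_{q-1})|.$$

The reserve falls by at most $2h_q$ per epoch, so $f(W_q)$ has total variation $O(V/W^*)$. Moreover, $F(w)\ge w-W^*$, $D=o(W^*)$ and $\mathbb E[I_qb_q]=\mathbb E[f(W_{q-1})b_q]$. Summing and using (5.7),

$$\mathbb E\sum_qI_qb_q\ge\mathbb EW_Q-o(V)\ge\mathbb E\sum_{q>\tau}\zeta_q-o(V).\tag{5.8}$$

**Mode 1 persists after $\tau$.** On $\Omega$, the event $\{\tau<q,\ I_q=0\}$ forces $\sum_{k=\tau}^{q-1}\zeta_k<W^*+D$, by (5.7). The $\zeta_k$ are $\mathcal G$-measurable and $\Pr[\tau=k\mid\mathcal G]\le\zeta_k/V_Q$. Hence the event has probability at most $(W^*+D)/V_Q+\Pr[\Omega^c]=o(1)$. With (4.2) and (5.6), this yields

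$$\mathbb E\sum_qI_qh_q\ge\mathbb E\sum_{q\le\tau}I_qh_q+\mathbb E[V_\tau;\tau\le Q]-o(V)\ge\mathbb E\sum_{q\le\tau}\zeta_q-o(V).\tag{5.9}$$

Adding (5.8) and (5.9) gives $\mathbb E\sum_qI_q(b_q+h_q)\ge\mathbb E\sum_q\xi_q-o(V)$. By (5.2) and (4.2),

$$\mathbb E\sum_qr_q\le(1+2\omega)\sum_qh_q+o(V)=(1+o(1))V.\qquad∎$$

## 5.3 Non-Utility-Based Setting

**Theorem 5.3.** *If $K\to\infty$ and $T/K\to\infty$, then $\mathcal R_W^N\ge(1-o(1))\sqrt{KT/8}$.*

*Proof.* Let $K$ be odd, and fix an outcome matrix $M$ in which every action wins $(K-1)/2$ duels. Draw $a^*$ uniformly. Independently in each round, take $M$ or $-M$ with equal probability. Then, with probability $\Delta_t$, make $a^*$ win all its duels.

The observations have the same law as in the needle environment. In an unmodified round all Borda losses are equal. In a modified round every other action has loss at least $(K-1)/(2K)$ above that of $a^*$. The claim follows from (5.1). For even $K$, use $K-1$ actions and add one that always loses, whose duels are uninformative. ∎

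## 5.4 Relation between Weak Regret and Strong Regret

**Theorem 5.4.** *There is an absolute $c>0$ such that $\mathcal R_S^U\ge(1+c)\sqrt{KT/2}$ whenever $K$ and $T/K$ are large enough.*

*Proof.* Suppose a learner has expected strong regret at most $(1+c)V$ in every environment, where $c=10^{-10}$. Run it in the needle environment. Let $\tau$ be the round in which the number of plays of $a^*$ reaches $4T/\sqrt K$.

Apply (5.1) to the set consisting of $A_t$, $B_t$ and all actions already played that often. This shows that the rounds up to $\tau$ cost at least $(1-o(1))V$ in expectation. Every later play of another action costs at least $\Delta_1/2\sim V/(2T)$. Hence the expected number of such plays is at most $3cT$.

Let $t_0=\lfloor15T/16\rfloor$. Since $\sum_{t\le t_0}\Delta_t\sim3V/2$ and $\Delta_{t_0}=O(V/T)$, the regret on $\{\tau>t_0\}$ is at least $(3/2-o(1))V$. Thus $\Pr[\tau\le t_0]\ge0.3$.

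Draw $a'\ne a^*$ uniformly. Let $\mathcal E$ be the event that $a'$ is played at most $100cT/K$ times during $(t_0,31T/32]$. Markov's inequality gives $\Pr[\mathcal E]\ge1/4$.

Now give $a'$ utility $\lambda V/T$ on that interval, with $\lambda=1100$. The event $\mathcal E$ is decided after at most $100cT/K$ affected outcomes. Each has Kullback–Leibler divergence at most $2(\lambda V/T)^2=\lambda^2K/T$, since all utilities on the interval are $o(1)$. By Pinsker's inequality, the probability of $\mathcal E$ changes by at most $\lambda\sqrt{50c}<1/8$.

The learner earns at most $\sum_t\Delta_t\le2V$ from $a^*$. Its expected strong regret against $a'$ is therefore at least $\frac18\cdot\frac{\lambda V}{33}-2V>2V$, a contradiction. ∎

# 6 Discussion

For many actions, Hilgendorf's stated utility-based bound can be improved by a factor of $(1+o(1))\sqrt{6\log K}$ and no further. The hardest environment has a single good action, and arbitrary changes in the other utilities add nothing to first order. The weak regret is strictly easier than the strong regret because the learner can keep searching for a second good action after finding the first.

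`Pool+Champion` serves to identify the constant. Its parameters take effect only for extremely large $K$, so we report no experiments. Its analysis uses a known horizon and utilities fixed in advance. For $K\ll T<K\exp(L^{3/4})$ we have proved only the lower bound. We made no attempt to optimise $c$ in Theorem 5.4, and we have not determined the exact constants for strong regret or for the Borda setting.

# References

- Ailon, N., Karnin, Z., Joachims, T. (2014). Reducing dueling bandits to cardinal bandits. *ICML*.
- Avner, O., Mannor, S., Shamir, O. (2012). Decoupling exploration and exploitation in multi-armed bandits. *ICML*.
- Buchbinder, N., Chen, S., Naor, J. (2014). Competitive analysis via regularization. *SODA*.
- Chen, B., Frazier, P. (2017). Dueling bandits with weak regret. *ICML*.
- Gajane, P., Urvoy, T., Clérot, F. (2015). A relative exponential weighing algorithm for adversarial utility-based dueling bandits. *ICML*.
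- Herbster, M., Warmuth, M. (1998). Tracking the best expert. *Machine Learning* 32.
- Hilgendorf, L. (2018). *Duelling Bandits with Weak Regret in Adversarial Environments*. Master's thesis, arXiv:1812.04152.
- Kapralov, M., Panigrahy, R. (2011). Prediction strategies without loss. *NIPS*.
- Kendall, D. G. (1948). On the generalized "birth-and-death" process. *Ann. Math. Statist.* 19.
- Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Moran, P. A. P. (1958). Random processes in genetics. *Proc. Cambridge Philos. Soc.* 54.
- Posner, E., Rumsey, H. (1966). Continuous sequential decision in the presence of a finite number of hypotheses. *IEEE Trans. Inf. Theory* 12.
- Rouyer, C., Seldin, Y. (2020). Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. *COLT*.
- Saad, E. M., Carpentier, A., Kocák, T., Verzelen, N. (2024). On weak regret analysis for dueling bandits. *NeurIPS*.
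- Saha, A., Gaillard, P. (2022). Versatile dueling bandits. arXiv:2202.06694.
- Saha, A., Koren, T., Mansour, Y. (2021). Adversarial dueling bandits. *ICML*.
- Wang, P., Ding, Y.-X. (2026). Tree-guided identify-then-exploit. arXiv:2606.01799.
- Yue, Y., Broder, J., Kleinberg, R., Joachims, T. (2012). The K-armed dueling bandits problem. *J. Comput. Syst. Sci.* 78.
- Zimmert, J., Lattimore, T. (2019). Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*, arXiv:1905.11817.

# Appendix A: Proof of Lemma 5.2

Write $\lambda$ for the step size and $\Sigma=\sqrt{kn'/\varepsilon}$. The Bregman divergence $\mathcal B$ of the regulariser lies in $[0,2\log(k+1)]$ on the whole simplex. Since $\lambda|\hat g_t(i)|\le1$, the exponential-weights inequality gives, for every $\pi$,

$$\langle\pi-\pi_t,\hat g_t\rangle\le\frac{\mathcal B(\pi,\pi_t)-\mathcal B(\pi,\pi_{t+1})}\lambda+\lambda\sum_i\Big(\pi_t(i)+\frac1k\Big)\hat g_t(i)^2.$$

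On any interval the first term telescopes to at most $O(L\Sigma)$. The second terms lie in $[0,2\Sigma]$, and their conditional means sum to at most $2\Sigma$.

Let $g_t(i)$ be the lead of expert $i$ over tracker 1 in round $t$. Then $\hat g_t(i)-g_t(i)$ and $\langle\pi_t,\hat g_t-g_t\rangle$ are martingale differences of size $O(\Sigma)$, with conditional variance $O(k/\varepsilon)$.

Apply Freedman's maximal inequality to these $k+1$ martingales and to the centred second terms, and take a union bound. An interval sum is a difference of two partial sums, so both claims follow. ∎

# Appendix B: Proof of Lemma 5.4

Apply Lemma 5.2 with $u=L$. Within an epoch, a tracker with $k$ experts has error $O(L^{10}h\sqrt{k/K})$, and also $O(V/L^4)$. The error is thus $o(D)$ for tracker 2, $O(h/L)$ for tracker 5, and at most $\chi^{10}h$ for trackers 3, 4, 6 and 7. This gives $\max_iX_n(i)\le D$, property (R3), and the bound on $\hat C$.

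**The alternative in (R1).** Condition on the labels and trackers 1–2, which are independent of tracker 3's sample. We build an auxiliary path of distributions, starting from that of tracker 2. An action *improves* the path if it leads the path by more than $\chi^2h/2$ on some interval.

Reveal the sampled actions in turn. Whenever one improves the current path, substitute it on such an interval. Stop when at most $\chi^2K$ actions improve the path, or after $J=\lceil\chi^{-3}\rceil$ substitutions. Until then, each draw succeeds with conditional probability above $\chi^2$. Since $\chi^2\sqrt K\gg J$, the procedure stops before the sample runs out, except with negligible probability.

The final path has at most $2J+1$ pieces, each following an expert of tracker 3. Its lead over $\rho$ on any interval is therefore at most $(2J+1)\chi^{10}h\le\chi^2h/2$.

In the first stopping case, every action that does not improve the path is calm, which gives (a). In the second, the path leads tracker 2 by at least $h/(2\chi)\gg D$ over the epoch. No action leads tracker 2 by more than $D$, which gives (b).

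**The threshold estimate.** For an action $i$, let

$$F_i(t)=1-\varphi_i(0,t)+\nu\sum_{s<t}(1-\varphi_i(s,t))m_s.$$

This function is nonnegative, nondecreasing and $O^*(1)$, since $m_s\le e^{2\sqrt L}$.

The average of $k$ i.i.d. nondecreasing $[0,1]$-valued functions has expected uniform deviation $O(k^{-1/2})$ from its mean. To see this, view each as a conditional distribution function and apply the Dvoretzky–Kiefer–Wolfowitz and Jensen inequalities. Tracker 4's sample is independent of $X$. Its average of the $F_i$ is therefore uniformly within $K^{-1/5}$ of the full average, except with negligible probability.

Estimating $X$ changes each sampled $\varphi_i$ by $O^*(\chi^{10})$. Subtracting (4.3) from its estimated version gives

$$|\hat m_t-m_t|\le O^*(\chi^{10})+\nu\sum_{s<t}|\hat m_s-m_s|.$$

Grönwall's inequality and $m_t\ge\varepsilon/2$ now give (R2). ∎

# Appendix C: Proof of Lemma 5.5

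## C.1 Drift of a Counter

Given $\mathcal H_q$, the quantities $y_t$, $\kappa_t$ and $\Theta_t=\Theta^{(j)}_t$ are deterministic. Define the predictable quantities

$$\theta_t=\langle\alpha_t,y_t\rangle-\kappa_t,\quad P_t=\sum_{s\le t}\theta_s,\quad \mu_t(i)=y_t(i)-\theta_t,\quad v_t=1+|\kappa_t|.$$

In mode 2, $P_t=\Gamma_t+Ht$. In mode 1, the increments of $C-\Theta$ have size at most 2, so (R2) shows that $\kappa_t$ is never clipped. Thus $\sum_{s\le t}\kappa_s$ is the average of $\Psi_{t-d},\dots,\Psi_{t-1}$, and

$$P_t=\Theta_t+O(\chi h)\qquad\text{in mode 1}.\tag{C.1}$$

By (R3), $C$ is within $\chi^3h$ of its running maximum. Hence $\Psi$ is within $3\chi^3h$ of a function of total variation $O(D)$, and $\sum_t|\kappa_t|=O(D+\chi^2n)$. As $D=O^*(Hn)$, we obtain in both modes

$$\sum_t(v_t-1)\le\chi n.\tag{C.2}$$

In both modes, a live type with counter $z$ is tested $\eta(z+\delta)$ times in expectation, against an opponent drawn from $\alpha_t$. Adding the rates of the two steps, the counter rises at rate $\eta(z+\delta)\beta$ and falls at rate $\eta z\gamma$, where

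$$\beta=\frac{v_t+\mu_t(i)}2,\qquad\gamma=\frac{v_t-\mu_t(i)}2.$$

Write $\mathbb E_{t-1}$ for expectation given the pool's past. Composing the two steps gives

$$\mathbb E_{t-1}\Big[Z_t(i)+\frac\delta2\Big]=(1+O(\eta^2))\,e^{\eta\mu_t(i)}\Big(z+\frac\delta2+\frac{\eta\delta v_t}2\Big).\tag{C.3}$$

## C.2 The Pool Follows the Threshold

Let $\sigma$ be the first time at which the unmonitored pool halts or $\eta|P_t-\Theta_t|>\chi^{1/4}$. We work with $t\le\min\{\sigma,n\}$, where $m_t'=e^{\eta P_t}$ and its inverse are $O^*(1)$.

For a calm type, up to and including its retirement, put

$$w_t(i)=\frac{Z_t(i)+\delta/2}N\,m'_t\,e^{-\eta(X_t(i)-\underline X_t(i))},\qquad E_t(i)=w_t(i)-\mathbb E_{t-1}w_t(i).$$

Here $E_0(i)=w_0(i)-\mathbb Ew_0(i)$, and $\mathbb Ew_0(i)=(1+O(H))/K'$. Set $E_t(i)=0$ after retirement, after $\sigma$, and for types that are not calm.

Each initial counter is dominated by a geometric variable of mean $O(1/H)$. So, except with negligible probability, no type retires at time 0, and then $w_t(i)=O^*(1/(\chi K))$ throughout. Iterating (C.3) and using calmness, (C.2) and (4.1), we get

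$$w_t(i)=\frac{\varphi_i(0,t)+\nu\sum_{s<t}\varphi_i(s,t)m'_s}{K'}+\sum_{s=0}^t\varphi_i(s,t)E_s(i)+O^*\Big(\frac\chi K\Big).\tag{C.4}$$

**Total noise.** The number of counter changes in a round has a bounded conditional exponential moment, and each change affects $w$ by $O^*(\eta)$. The $E_0(i)$ are independent, with sub-exponential norm $\|E_0(i)\|_{\psi_1}=O^*(1/K)$. Bernstein's inequality for martingales therefore gives, for any deterministic array $a$,

$$\Big\|\sum_{s,i}a_s(i)E_s(i)\Big\|_{\psi_1}\le O^*(K^{-1/2})\|a\|,\qquad \|a\|^2=\max_ia_0(i)^2+\frac1n\sum_{s\ge1}\max_ia_s(i)^2.$$

Consider the arrays $a^t_s(i)=\varphi_i(s,t)\mathbb 1(s\le t)$. As $t$ varies, each entry stays in $[0,1]$ and has total variation at most 2. So $\|a^t-a^{t'}\|^2$ is bounded by the increment of a nondecreasing function with range $[0,4K']$. The family can thus be covered by $\mathcal N(r)\le1+4K'/r^2$ balls of radius $r$.

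If the increments of a process have $\psi_1$-norm bounded by a metric, its expected oscillation is at most $8\int_0^{\mathrm{diam}}\log(1+\mathcal N(r))\,dr$ (Ledoux and Talagrand, 1991, Theorem 11.1). The integral here is $O(L)$, so

$$\mathbb E\max_t\Big|\sum_i\sum_{s\le t}\varphi_i(s,t)E_s(i)\Big|=O^*(K^{-1/2}).\tag{C.5}$$

**Retirements.** The same moment bounds give $\sum_{s,i}\mathbb EE_s(i)^2=O^*(1/K)$. By summation by parts, the noise in (C.4) is at most $2\max_u|\sum_{s\le u}E_s(i)|$. For a calm type to retire, this must exceed $1/O^*(\chi K)$. By Doob's inequality, the expected number of such types is $O^*(\chi^2K)$.

Except with negligible probability, at most $2\chi^{3/2}K$ types are therefore retired or not calm. Each has weight $O^*(1/(\chi K))$. The noise of a retired type obeys the same bound, by (C.4) at its retirement. Summing (C.4) over the other types and using (C.5), we obtain, except with negligible probability,

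$$\frac{N_t}Nm'_t=\varphi(0,t)+\nu\sum_{s<t}\varphi(s,t)m'_s+O^*(\chi^{1/2})\quad\text{for all }t\le\min\{\sigma,n\}.\tag{C.6}$$

**Mode 1.** By (C.1), $m'_t=m_t+O^*(\chi)$. Comparing (C.6) with (4.3) gives $N_t/N=1+O^*(\chi^{1/2})$.

**Mode 2.** Sum (C.3) over the live types. The utility terms cancel because $\alpha_t=p_t$, and $\eta H=\nu$. Apart from retirements in round $t$,

$$\mathbb E_{t-1}[N_t/N-1]=(1-\nu)(N_{t-1}/N-1)+O(\nu\chi+\eta^2).$$

The martingale part has total variance $O^*(1/K)$. Retirements remove $O^*(\chi^{1/2})$ in total, and (C.6) controls $t=0$. Doob's inequality and summation by parts give $N_t/N=1+O^*(\chi^{1/2})$, except with negligible probability. Then (C.6), (4.3) and Grönwall's inequality give $m'_t=m_t+O^*(\chi^{1/2})$.

In either mode these bounds exclude every condition defining $\sigma$. Hence $\sigma>n$ except with negligible probability, which proves part 1.

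## C.3 Probability of a Report

Fix an action $a$, which need not be calm, and write $Z_t=Z_t(a)$. Put $G_t=X_t(a)-P_t$ and $\bar G_t=X_t(a)-\Theta_t$. Define the deterministic decreasing sequence

$$J_t=\frac{L^{60}}He^{-\eta\bar G_n}+\frac\eta2\sum_{k>t}v_ke^{-\eta\bar G_k},$$

and let $s_t=e^{\eta G_t}J_t$. The increments of $\bar G$ are at most 2, so backward induction gives $e^{\eta\bar G_t}J_t\ge1/5$. Hence $s_t\ge1/6$ for $t\le\sigma$.

For $s\ge1/6$, set $u=1/(s+\frac12)\in(0,\frac32]$ and

$$F(z,s)=(1-u)^z(su)^\delta,\qquad\Phi_t=J_t^{-\delta}F(Z_t,s_t).$$

With $\mu=\beta-\gamma$ and $v=\beta+\gamma$, we have the identity

$$\beta(z+\delta)[F(z+1,s)-F]+\gamma z[F(z-1,s)-F]+\Big(\mu s-\frac v2\Big)\partial_sF+\frac{\delta v}{2s}F=0.\tag{C.7}$$

To check it, substitute $\mu s-v/2=\mu/u-\beta$ and $\partial_sF/F=zu^2/(1-u)+\delta(1/s-u)$. The coefficients of $z$ and of $\delta$ vanish separately. The case $u=1$ follows by continuity.

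Let $e_t=1-J_t/J_{t-1}$. For $t\le\sigma$,

$$e_t=(1+O(\chi^{1/4}))\frac{\eta v_t}{2s_{t-1}},\qquad\log\frac{s_t}{s_{t-1}}=\eta\mu_t(a)-e_t+O(\eta^2).$$

For $k+l\le2$, the $k$-th difference in $z$ of $(s\partial_s)^lF$ is $O((z+1)^{-k})$, uniformly in $s\ge1/6$. This holds because $z^ru^r|1-u|^{(z-r)_+}$ is bounded for $r\le2$. The counter changes once with probability $O(\eta(z+1))$ and twice with probability $O(\eta^2(z+1)^2)$. All second-order terms in the expansion of $F$ therefore contribute $O(\eta^2)$, and (C.7) gives

$$\mathbb E_{t-1}\Phi_t-\Phi_{t-1}=J_{t-1}^{-\delta}\,O(\chi^{1/4}e_t+\eta^2).$$

Since $\sum_tJ_{t-1}^{-\delta}e_t\le\int_{J_n}^\infty x^{-\delta-1}dx=J_n^{-\delta}/\delta$, the total drift is a negligible multiple of $J_n^{-\delta}$. The initial law of the counter gives

$$\mathbb E\Phi_0=\Big(\frac{u_0}{1+\eta u_0/(2\nu)}\Big)^\delta\le(4H)^\delta,\qquad u_0=\frac1{s_0+1/2}.$$

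Stop at the earliest of $n$, $\sigma$ and the retirement of $a$, and consider the stopped value of $J_n^\delta\Phi$.

- It always lies in $[-1,1]$, so the event $\sigma\le n$ contributes a negligible amount.
- At retirement it is at least $-2^{-1/(\chi H)}$.
- At time $n$ it is nonnegative. If $a$ is not reported, it is at least $1-O(L^{-23})$, because $Z_n<L^{37}/H$ and $s_n\sim L^{60}/H$.

By optional stopping, the probability that $a$ is not reported is, up to a negligible term, at most

$$(1+O(L^{-23}))(4HJ_n)^\delta=(1+O(L^{-23}))(4L^{60})^\delta e^{-\delta\eta\bar G_n}.$$

Finally, $\log(4L^{60})/\eta=O(h\log L/\sqrt L)$ and $L^{-23}/(\delta\eta)=O(h/L^9)$. This proves part 2. ∎
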